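\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\def\trans{\intercal}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Asymptotically Linear Inference on Irregular Functionals\\ via Piecewise Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax smoothing can produce asymptotically linear estimates of an optimal policy value at laws where the value has no derivative. We determine what makes such estimates possible, for i.i.d.\ data and asymptotics at each fixed law. In an arbitrary model, an estimator that is asymptotically linear at every law must be regular on each of countably many testable submodels that cover the model. For a Euclidean parameter that has an asymptotically linear estimator and indexes a smooth submodel, this leads to an exact converse to the delta method. A function of the parameter has an everywhere asymptotically linear estimator if and only if countably many compact sets cover the parameter space and the function agrees with a differentiable function on each of them. The criterion extends to averages over an unknown covariate law that can be perturbed freely. It gives a necessary and sufficient condition for asymptotically linear estimation of the optimal value in linear structural nested mean models with known treatment probabilities, at any finite horizon. In a two-period example, every estimator that is asymptotically linear at all finitely supported laws loses root-$n$ consistency at a law where the unsmoothed estimator is asymptotically linear.
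\end{abstract}

\section{Introduction}

A decision maker who considers replacing a treatment policy wants a confidence interval for the gain that the best policy would bring. The usual route to such an interval is an asymptotically linear estimator, whose error is a sample average up to $o_P(n^{-1/2})$. Such an estimator can be combined with any other of its kind, for instance with the mean outcome under the current policy. For optimal values the classical theory is discouraging. Regular estimators exist only for differentiable functionals \cite{vdv91}, and an optimal value is not differentiable where treatments tie \cite{robins,hp,lvdl}.

Chen, Austern and Syrgkanis \cite{cas} showed that asymptotic linearity can nevertheless hold at ties. They replace the maximum in $g$-estimation by a softmax whose temperature parameter grows with $n$, and they assume a bound on the density of the small treatment gaps. So differentiability is not necessary once regularity is dropped. This leaves a basic question.
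\begin{quote}
\emph{Which functionals have an estimator that is asymptotically linear at every law of the model?}
\end{quote}
Without an answer we cannot tell whether a density assumption belongs to the method or to the problem. Nor can we tell whether some better smoothing device would handle every convex or Lipschitz functional.

We show that dropping regularity gains exactly one thing: the freedom to cut the model into countably many pieces and treat each piece classically.

\begin{enumerate}
\item \emph{Arbitrary models} (Theorem~\ref{thm:one}). An everywhere asymptotically linear estimator exists if and only if the model is a countable union of testable submodels, each of which has a regular asymptotically linear estimator. Nothing is assumed about the model or the functional.

\item \emph{A converse to the delta method} (Theorem~\ref{thm:two}). Suppose that $\psi\in\R^d$ has an asymptotically linear estimator and indexes a smooth submodel. Then $f(\psi)$ has an everywhere asymptotically linear estimator if and only if $f$ is piecewise differentiable. For continuous $f$ this says that \emph{the graph of $f$ is covered by countably many graphs of differentiable functions}. The theorem also covers targets $\E\{m(X,\psi)\}$ when the law of $X$ can be perturbed freely. For $f(\psi)$, and given a regular estimator of $\psi$, the same condition decides whether any smoothing scheme works and whether the parametric bootstrap is jointly consistent for any estimator (Corollary~\ref{cor:main}).

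\item \emph{Optimal dynamic policies} (Theorems~\ref{thm:dtr} and~\ref{thm:example}). For linear structural nested mean models with known treatment probabilities, we characterize the feature maps for which the optimal value has an asymptotically linear estimator under every state distribution. A single continuous covariate can already make this impossible. There are also models in which it is possible, but not with the even splitting of ties that the softmax produces.
\end{enumerate}

As in \cite{cas}, all guarantees hold at each fixed law and are not uniform over the model. The impossibility results cover every estimator that is asymptotically normal jointly with sample averages. They do not cover estimators that are only marginally normal, or normal only after a random normalization.

\section{Related Literature}

The nonregularity of optimal regimes was identified by Robins \cite{robins}. Remedies include the $m$-out-of-$n$ bootstrap \cite{clz}, penalized $Q$-learning \cite{song}, online one-step estimation \cite{lvdl} and subsample aggregation \cite{sls}. The softmax method of \cite{cas} has been extended to nonparametric regressions and other maxima \cite{wcas}, and to Markov decision processes \cite{wei,lu}. These works give sufficient conditions for particular functionals.

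The known necessary conditions assume regularity or a related form of local uniformity \cite{vdv91,klaassen,hp}, or concern the plug-in estimator \cite{kasy}. For plug-in estimators, bootstrap consistency is equivalent to differentiability \cite{dumbgen,fs}. Beran \cite{beran} relates parametric bootstrap consistency to local equivariance, and our bootstrap argument starts from the same idea. To our knowledge, the functionals that admit an everywhere asymptotically linear estimator have not been characterized before.

Several of our tools are classical. Topological descriptions of consistent estimation and testing go back to \cite{ls,dp}, and Baire category is used to study resampling in \cite{pvz}. Our estimator is a pretest estimator of Hodges type. The unbounded local risk of such estimators \cite{lp} is the phenomenon that our main lemma turns into a differentiability statement. Le Cam \cite{lecam} showed that superefficiency is confined to a null set, and Vovk \cite{vovk} obtained countability results in dimension one. The extension lemma in the appendix is a quantitative form of a theorem of Aversa, Laczkovich and Preiss \cite{alp}, and we include its proof.

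\section{Asymptotic Linearity without Regularity}

We observe $Z_1,\dots,Z_n$ i.i.d.\ from a law $P$ in a model $\cP$, and the target is $V(P)\in\R$. An estimator is a sequence $\hat V_n$ of measurable functions of the sample. We write $\Pn$ for the empirical measure, $\Gn=\sqrt n(\Pn-P)$, and $L_0^2(P)$ for the square integrable functions with mean zero.

\begin{definition}
An estimator is \emph{asymptotically linear} at $P$ if $\sqrt n\{\hat V_n-V(P)\}=\Gn\rho_P+o_P(1)$ for some $\rho_P\in L^2_0(P)$. It is \emph{Gaussian} at $P$ if, for every $s\in L_0^2(P)$, the pair $(\sqrt n\{\hat V_n-V(P)\},\Gn s)$ converges in law to a centered, possibly degenerate, normal vector.
\end{definition}

An asymptotically linear estimator is Gaussian. By the Cram\'er--Wold device, being Gaussian means that $\hat V_n-\Pn u$ is asymptotically normal around $V(P)-Pu$ for every square integrable $u$. When $u$ is the outcome and $V$ is the optimal value, this contrast is the gain over the current policy.

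For a Gaussian estimator, let $\sigma_P^2$ be its limiting variance. Its limiting covariance with $\Gn s$ is linear and bounded in $s$. It therefore equals $P(\rho_Ps)$ for a unique $\rho_P\in L_0^2(P)$, and $P\rho_P^2\le\sigma_P^2$. We call $\rho_P$ the influence function in this case too.

A \emph{path} at $P$ in a submodel $\cF$, with score $s\in L_0^2(P)$, is a sequence $Q_j\in\cF$ together with positive numbers $t_j\to0$ such that
\[
\int\Big\{\frac{\sqrt{dQ_j}-\sqrt{dP}}{t_j}-\frac12s\sqrt{dP}\Big\}^2\to0 .
\]
The target is \emph{differentiable} at $P$ relative to $\cF$, with gradient $\rho$, if $\{V(Q_j)-V(P)\}/t_j\to P(\rho s)$ along every such path. An estimator is \emph{regular} on $\cF$ if the following holds for every path in $\cF$ at every $P\in\cF$: whenever $n_j\to\infty$ and $\sqrt{n_j}\,t_j$ converges, $\sqrt{n_j}\{\hat V_{n_j}-V(Q_j)\}$ has a limit law under $Q_j$ that depends only on $P$.

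Finally, $\cF$ is \emph{testable} if some sequence of tests accepts with probability tending to one under each $P\in\cF$, and rejects with probability tending to one under each $P\in\cP\setminus\cF$.

\section{Challenges in Characterizing Asymptotic Linearity}

Consider the target $f(\psi)$ in the model $N(\psi,1)$. Three examples show that the answer is not one of the usual smoothness classes.

First, continuity is not necessary. For $f(\psi)=1\{\psi=0\}$, the estimator $1\{|\bar Z_n|\le n^{-1/4}\}$ is exactly right with probability tending to one.

Second, convexity is not sufficient, although it suffices for the directional delta method. Let $q_1,q_2,\dots$ enumerate the rationals and let
\begin{equation}\label{eq:dense}
f(\psi)=\sum_{j\ge1}2^{-j}\big(|\psi-q_j|-|q_j|\big).
\end{equation}
Each partial sum has an everywhere asymptotically linear estimator, and the remainder has an arbitrarily small Lipschitz constant. One might expect a diagonal argument to finish the job. Theorem~\ref{thm:two} shows that no estimator does.

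Third, it is tempting to cut the model into pieces on which the linear expansion holds uniformly. This would lead to functions that are continuously differentiable on each piece, and that class is too small. Take a differentiable $f$ whose derivative is discontinuous on a dense set. The plug-in estimator is asymptotically linear everywhere. But by Baire's theorem every countable closed cover has a piece that contains an interval, and $f$ is not continuously differentiable there.

Our proof therefore makes only the \emph{rate} uniform on each piece. It uses the linear expansion at one law at a time, against alternatives at distance $h/\sqrt n$, and then lets $h\to\infty$.

\section{Piecewise Differentiability}

The explicit criterion concerns targets of the form
\begin{equation}\label{eq:target}
V(P)=\E_P\{m(X,\psi(P))\}.
\end{equation}
Here $Z=(X,W)$, the covariate $X$ takes values in a standard Borel space $\cX$, and $\psi(P)$ lies in an open set $\Theta\subset\R^d$. The function $m$ is known, and $m(\cdot,\psi)$ is bounded and measurable for each $\psi$. Nothing is assumed about its dependence on $\psi$. In $g$-estimation, $m(x,\psi)=\max_\tau\psi^\trans\phi(\tau,x)$. When $\cX$ is a single point we write $m=f$, so that $V=f(\psi)$.

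\begin{definition}\label{def:pw}
A compact set $F\subset\Theta$ is a \emph{piece} for $m$ if $m$ agrees on $\cX\times F$ with a measurable function on $\cX\times\R^d$ that is differentiable in $\psi$ and has a bounded gradient. We call $m$ \emph{piecewise differentiable} if countably many pieces $F_1,F_2,\dots$ cover $\Theta$. We write $m_k$, or $f_k$, for the function attached to $F_k$.
\end{definition}

The pieces do not depend on $x$. They need not be manifolds, and the gradients need not be continuous. The function \eqref{eq:dense} is not piecewise differentiable, because some piece would contain an interval.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(a)] Some estimator $\hat\psi$ of $\psi(P)$ is asymptotically linear at every $P\in\cP$, with influence function $\xi_P$.
\item[(b)] There are a law $\nu_0$ on $\cX$, a number $\eta\in(0,1]$ and Markov kernels $K_\psi(x,dw)$ with the following properties. For every $\psi\in\Theta$ and every $\nu=(1-\eta)\nu_0+\eta\lambda$ with $\lambda$ a discrete law, the law $P_{\nu,\psi}=\nu\otimes K_\psi$ belongs to $\cP$ and has parameter $\psi$. The families $\psi\mapsto P_{\nu,\psi}$ are differentiable in quadratic mean, with Fisher information bounded on compact sets uniformly in $\nu$.
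\end{enumerate}
\end{assumption}

Part (a) allows infinite dimensional nuisance functions. Part (b) says that $\psi$ and a fraction of the covariate law can be varied freely. When $\cX$ is a point, it only asks for one smooth submodel $\{P_\psi:\psi\in\Theta\}$, whose information we denote by $I(\psi)$.

Let $\dot\ell$ be the score for $\psi$ at $P=P_{\nu,\psi}$. We call $P(\rho_P\dot\ell)\in\R^d$ the \emph{slope} of an estimator that is Gaussian at $P$. It describes how the estimator responds to a local change in $\psi$.

\section{Estimation Procedure and Main Theorems}\label{sec:main}

Given pieces $F_k$ and functions $m_k$, the procedure has two steps.

\paragraph{Step 1: Select a piece.} Let $\hat k$ be the smallest $k\le n$ with $\dist(\hat\psi,F_k)\le n^{-1/4}$. Set $\hat k=1$ if there is none.

\paragraph{Step 2: Plug in on that piece.} Report $\tilde V_n=n^{-1}\sum_{i=1}^nm_{\hat k}(X_i,\hat\psi)$.

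\medskip
Our first theorem says that selection followed by regular estimation is all that can be done, in any model.

\begin{theorem}[Main Theorem I]\label{thm:one}
Let $\cP$ be any set of laws and let $V:\cP\to\R$ be any function.
\begin{enumerate}
\item[(a)] Suppose that $\hat V_n$ is Gaussian at every $P\in\cP$. Then $\cP$ is the union of submodels $\cF_1\subset\cF_2\subset\cdots$ that are testable and relatively closed in total variation, and on each of which $\hat V_n$ is regular. At every $P\in\cF_N$, the target is differentiable relative to $\cF_N$ with gradient $\rho_P$.
\item[(b)] The target has an estimator that is asymptotically linear at every $P\in\cP$ if and only if $\cP$ is a countable union of testable submodels, on each of which it has a regular asymptotically linear estimator.
\end{enumerate}
\end{theorem}

In this generality the existence of regular estimators cannot be replaced by differentiability, since differentiable functionals need not be estimable at rate $n^{-1/2}$ \cite{rb}. For targets of the form \eqref{eq:target} it can.

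\begin{theorem}[Main Theorem II]\label{thm:two}
Under Assumption~\ref{ass}, the following are equivalent for the target \eqref{eq:target}.
\begin{enumerate}
\item[(i)] Some estimator is asymptotically linear at every $P\in\cP$.
\item[(ii)] Some estimator is Gaussian at every law $P_{\nu,\psi}$.
\item[(iii)] The function $m$ is piecewise differentiable.
\end{enumerate}
Under (iii), $\tilde V_n$ is asymptotically linear at every $P\in\cP$, with influence function
\begin{equation}\label{eq:if}
m(X,\psi)-V(P)+\E_P\{\nabla m_k(X,\psi)\}^\trans\xi_P(Z),
\end{equation}
where $\psi=\psi(P)$ and $k$ is the first index with $\psi\in F_k$. The implication (iii)$\Rightarrow$(i) uses only Assumption~\ref{ass}(a), and (ii)$\Rightarrow$(iii) uses only Assumption~\ref{ass}(b).
\end{theorem}

\begin{remark}
When $\cX$ is a point, the bound on the gradients in Definition~\ref{def:pw} can be dropped. Indeed, $\tilde V_n$ is then asymptotically linear by the delta method, and the theorem supplies new pieces with bounded gradients. If $f$ is continuous, the sets $\{f=f_k\}$ are automatically countable unions of compact sets. This gives the formulation by graphs in the introduction.
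\end{remark}

\begin{remark}\label{rem:tame}
Every semialgebraic $f$ is piecewise differentiable. Its domain splits into finitely many $C^1$ manifolds on which $f$ is $C^1$ \cite[Chapter 7]{vdd}, and each of these is covered by countably many compact sets on which $f$ has a compactly supported $C^1$ extension. Examples are the discounted and long-run average optimal values of a finite Markov decision process, as functions of its rewards and transition probabilities.
\end{remark}

The next result shows that the same condition marks the limits of smoothing and of the bootstrap. Let stars denote estimates computed from a sample of size $n$ drawn from $P_{\hat\psi}$. We call $\hat V_n$ \emph{jointly bootstrap consistent} at $\psi$ if, under $P_\psi$, the law of $\sqrt n(\hat V_n-f(\psi),\hat\psi-\psi)$ converges, and the conditional law of $\sqrt n(\hat V_n^*-\hat V_n,\hat\psi^*-\hat\psi)$ converges in probability to the same limit.

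\begin{corollary}[Main Corollary]\label{cor:main}
Let $V=f(\psi)$, let Assumption~\ref{ass} hold, and let $\hat\psi$ be regular on $\{P_\psi\}$. Each of the following is equivalent to piecewise differentiability of $f$.
\begin{enumerate}
\item[(a)] There are $C^\infty$ functions $f^{(n)}$ on $\R^d$ such that, for every $\psi\in\Theta$ and $M<\infty$, the gradients $\nabla f^{(n)}(\psi)$ converge and
\[
f^{(n)}(\psi)-f(\psi)=o(n^{-1/2}),\qquad \sup_{|y-\psi|\le M/\sqrt n}\|\nabla^2f^{(n)}(y)\|=o(n^{1/2}).
\]
\item[(b)] Some estimator is jointly bootstrap consistent at every $\psi\in\Theta$.
\end{enumerate}
\end{corollary}

The requirements in (a) are local forms of the three properties that \cite{cas} verify for the softmax. Their proof strategy is therefore complete for these targets, provided that the surrogate may be chosen freely.

We also obtain a complete class theorem and a sharper form of Le Cam's theorem for Gaussian estimators. A vector estimator is called Gaussian if all its linear combinations are.

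\begin{corollary}[Efficiency]\label{cor:eff}
Let $\cX$ be a point, let Assumption~\ref{ass} hold, and let $I(\psi)$ be nonsingular on $\Theta$.
\begin{enumerate}
\item[(a)] Suppose that $\hat\psi$ has asymptotic covariance $I(\psi)^{-1}$ at each $P_\psi$. If an estimator of $f(\psi)$ is Gaussian at each $P_\psi$, then the pieces can be chosen so that $\tilde V_n$ has no larger asymptotic variance at any $P_\psi$.
\item[(b)] Suppose that an estimator of $\psi$ is Gaussian at each $P_\psi$, with asymptotic covariance $\Sigma(\psi)$. For $1\le r\le d$, the set where $\Sigma(\psi)-I(\psi)^{-1}$ has at least $r$ negative eigenvalues is covered by countably many Lipschitz graphs of dimension $d-r$.
\end{enumerate}
\end{corollary}

Finally, when the points of nondifferentiability are dense, asymptotic linearity at those points destroys the rate elsewhere. Recall that a set is meagre if it is a countable union of nowhere dense sets.

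\begin{corollary}[Dense Ties]\label{cor:dense}
Let $\cP$ be complete and $V$ continuous in total variation. Suppose that $V$ is not differentiable relative to $\cP$ at any law in a dense set $D\subset\cP$. If $\hat V_n$ is Gaussian at every law in $D$, then the laws at which $\sqrt n\{\hat V_n-V(P)\}$ is tight form a meagre subset of $\cP$.
\end{corollary}

\section{Asymptotic Linearity Theorem for the Optimal Policy Value}\label{sec:dtr}

Let $Z=(X_1,T_1,\dots,X_L,T_L,Y)$ for a fixed horizon $L$. The states lie in standard Borel spaces $\cX_t$, and the treatments lie in a finite set that contains a baseline $0$. Let $H_t$ be the history before $T_t$. Treatments are assigned with known positive probabilities given $H_t$. Define
\[
Q_L=\E(Y\mid H_L,T_L),\qquad Q_t=\E\{\max_\tau Q_{t+1}(H_{t+1},\tau)\mid H_t,T_t\},\qquad V^*=\E\{\max_\tau Q_1(H_1,\tau)\}.
\]
Fix bounded measurable feature maps $\phi_t$ whose values span $\R^{d_t}$ and which satisfy $\phi_t(0,x)=0$. Put $\tilde\phi_t=\phi_t(T_t,X_t)-\E\{\phi_t(T_t,X_t)\mid H_t\}$. The linear structural nested mean model consists of all laws with these treatment probabilities such that $\E(Y^2)<\infty$, each matrix $\E(\tilde\phi_t\tilde\phi_t^\trans)$ is nonsingular, and
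\[
Q_t(H_t,\tau)-Q_t(H_t,0)=\psi_t^\trans\phi_t(\tau,X_t)\qquad\text{for some }\psi_t\in\R^{d_t},\quad t=1,\dots,L.
\]
No density or margin condition is imposed.

\begin{theorem}\label{thm:dtr}
In this model, $V^*$ has an estimator that is asymptotically linear at every law if and only if
\[
m^{(t)}(x,\psi)=\max_\tau\psi^\trans\phi_t(\tau,x)
\]
is piecewise differentiable for every $t$. In that case all the structural parameters $\psi_t$ have such estimators too. Otherwise no estimator of $V^*$ is even Gaussian at every law.
\end{theorem}

By Remark~\ref{rem:tame}, the condition holds for finite state spaces. To see what it means in general, consider a two-period example of the type studied in \cite{cas}. The treatments $T_1,T_2$ are independent fair coins. The second state is $(T_1,X)$, where $X$ is independent of the treatments and has an arbitrary unknown law $\nu$ on a Borel set $\cX\subset[0,1]$. The outcome is binary, with
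\begin{equation}\label{eq:ex}
\E(Y\mid T_1,X,T_2)=\tfrac12+\tfrac18T_1T_2(\psi-X),\qquad\psi\in(-1,2).
\end{equation}
The first period blip effect is $\theta_0=\E(\psi-X)_+/8$, and $V^*=1/2+\theta_0$. Statements about $V^*$ therefore apply to $\theta_0$ as well. We say that an estimator \emph{splits ties evenly} if its slope is $\{\nu(X<\psi)+\nu(X=\psi)/2\}/8$ at every law. This is the slope of the softmax influence function in \cite{cas}.

\begin{theorem}\label{thm:example}
In model \eqref{eq:ex} the following hold.
\begin{enumerate}
\item[(a)] $V^*$ has an everywhere asymptotically linear estimator if and only if there is no nonempty $A\subset\cX$ all of whose points are limits of $A$ from both sides.
\item[(b)] It has such an estimator that splits ties evenly if and only if every nonempty subset of $\cX$ has an isolated point.
\item[(c)] Let $\cX=[0,1]$. Suppose that $\hat V_n$ is Gaussian whenever $\nu$ has a finite support with at least two points. Then there is a law with $\nu(X=\psi)=0$ at which $\sqrt n(\hat V_n-V^*)$ is not tight. The unsmoothed plug-in estimator is asymptotically linear at that law.
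\end{enumerate}
\end{theorem}

Part (a) with $\cX=[0,1]$ shows that the density assumption of \cite{cas} cannot simply be deleted, whichever estimator is used. Finitely supported laws satisfy that assumption, so part (c) identifies a price that any estimator with their guarantee must pay.

Parts (a) and (b) also separate the softmax from what is possible. Let $\cX$ be the set of endpoints of the intervals removed in the construction of the Cantor set. No point of $\cX$ is a two-sided limit of $\cX$, and none is isolated. An everywhere asymptotically linear estimator therefore exists, but none splits ties evenly.

\appendix
\section*{Appendix}

\section{Preliminary Definitions and Notation}

We write $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, so that $\TV(P^n,Q^n)\le\sqrt n\,d_H(P,Q)$. Euclidean norms are written $|\cdot|$. We use three standard results.

\paragraph{Le Cam's lemmas \cite[Section 3.10]{vw}.} Let $(Q_j,t_j)$ be a path at $P$ with score $s$, and let $n_j\to\infty$ with $\sqrt{n_j}\,t_j\to h$. Then $Q_j^{n_j}$ and $P^{n_j}$ are mutually contiguous. Suppose that $(U_j,\mathbb G_{n_j}s)\Rightarrow(U,\Delta)$ under $P$. Then under $Q_j$ the law of $U_j$ converges to
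\[
A\mapsto\E\big[1\{U\in A\}\exp(h\Delta-h^2Ps^2/2)\big].
\]
If $(U,\Delta)$ is normal, this is the law of $U+h\,\mathrm{Cov}(U,\Delta)$.

\paragraph{Baire's theorem.} A nonempty complete metric space is not meagre in itself. In particular, in any countable cover by closed sets, some set has an interior point.

\paragraph{Whitney's partition of unity \cite[Chapter VI]{stein}.} Let $F\subset\R^d$ be nonempty and closed. There are a smooth, locally finite partition of unity $\{\chi_i\}$ on $\R^d\setminus F$, points $a_i\in F$, numbers $r_i>0$ and a constant $c=c(d)$ with the following properties. At most $c$ supports contain any one point, $|\nabla\chi_i|\le c/r_i$, and
\[
r_i/c\le\dist(y,F)\le|y-a_i|\le cr_i\qquad\text{for all $y$ in the support of }\chi_i .
\]

\section{Main Rigidity Lemma: From a Uniform Rate to a Derivative}

For an integer $N\ge1$, consider the following condition on a law $Q$:
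\begin{equation}\label{eq:rate}
Q^n\big\{\sqrt n\,|\hat V_n-V(Q)|\le N\big\}\ge3/4\qquad\text{for all }n\ge N.
\end{equation}

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose that \eqref{eq:rate} holds for every $Q\in\cF$.
\begin{enumerate}
\item[(a)] If $P,Q\in\cF$ and $d_H(P,Q)\le1/(4\sqrt N)$, then $|V(P)-V(Q)|\le12N\,d_H(P,Q)$.
\item[(b)] If $\hat V_n$ is Gaussian at $P\in\cF$, then $\sigma_P\le N$, and $V$ is differentiable at $P$ relative to $\cF$ with gradient $\rho_P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\delta=d_H(P,Q)>0$ and $n=\lfloor1/(16\delta^2)\rfloor$. Then $n\ge N$, $n\ge1/(32\delta^2)$ and $\TV(P^n,Q^n)\le1/4$. The events in \eqref{eq:rate} for $P$ and for $Q$ have $P^n$-probabilities at least $3/4$ and $1/2$, so they intersect. Hence $|V(P)-V(Q)|\le2N/\sqrt n\le12N\delta$.

(b) By the portmanteau theorem, the normal law with mean zero and variance $\sigma_P^2$ gives mass at least $3/4$ to $[-N,N]$. Thus $\sigma_P\le N$.

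Take a path $(Q_j,t_j)$ in $\cF$ with score $s$. Fix $h>0$ and put $n_j=\lceil h^2/t_j^2\rceil$. By Le Cam's lemmas, $\sqrt{n_j}\{\hat V_{n_j}-V(P)\}$ is asymptotically normal under $Q_j$, with mean $hP(\rho_Ps)$ and variance $\sigma_P^2$. For large $j$ it therefore lies within $N+1$ of $hP(\rho_Ps)$ with probability greater than $1/2$. This event intersects the event in \eqref{eq:rate} for $Q_j$, and so
\[
\big|\sqrt{n_j}\{V(Q_j)-V(P)\}-hP(\rho_Ps)\big|\le2N+1 .
\]
Since $\sqrt{n_j}\,t_j\to h$, we obtain
\[
\limsup_j\Big|\frac{V(Q_j)-V(P)}{t_j}-P(\rho_Ps)\Big|\le\frac{2N+1}{h}.
\]
The left side does not depend on $h$. Let $h\to\infty$.
\end{proof}

The target need not be continuous, so the sets defined by \eqref{eq:rate} are not obviously closed or testable. We avoid this difficulty by comparing the estimator with an independent copy of itself.

\begin{lemma}[Strata]\label{lem:strata}
Suppose that $\sqrt n\{\hat V_n-V(P)\}$ is tight under every $P\in\cP$. Then $\cP$ is the union of sets $\cF_1\subset\cF_2\subset\cdots$ that are testable and relatively closed in total variation, and such that \eqref{eq:rate} holds on $\cF_N$.
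\end{lemma}

\begin{proof}
Let $\hat V'_l$ be the estimator computed from $l$ further observations, and define
\[
\cF_N=\Big\{P\in\cP:\ P^{n+l}\big(\sqrt n\,|\hat V_n-\hat V_l'|\le N\big)\ge3/4\ \text{ for all }l\ge n\ge N\Big\}.
\]
These sets increase with $N$. They are relatively closed, because each probability is continuous in total variation. They cover $\cP$ by tightness, because for $l\ge n$,
\[
\sqrt n\,|\hat V_n-\hat V'_l|\le\sqrt n\,|\hat V_n-V(P)|+\sqrt l\,|\hat V_l'-V(P)|.
\]
Letting $l\to\infty$ and applying the portmanteau theorem gives \eqref{eq:rate} on $\cF_N$.

The set $\cF_N$ is defined by countably many inequalities $P^{k_i}u_i\ge0$ with $|u_i|\le1$. For each $i\le\log n$ with $k_i\le n^{1/4}$, average $u_i$ over $\lfloor n/k_i\rfloor$ disjoint blocks of the sample. Accept if all these averages are at least $-n^{-1/4}$. If $P\in\cF_N$, Hoeffding's inequality bounds the probability of rejection by $(\log n)\exp(-\lfloor n^{3/4}\rfloor n^{-1/2}/2)$, which tends to zero. If $P\in\cP\setminus\cF_N$, one fixed average converges in probability to a negative number.
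\end{proof}

\section{Proof of Main Theorem~\ref{thm:one}}

For (a), take the sets of Lemma~\ref{lem:strata}. Differentiability follows from Lemma~\ref{lem:rigid}(b). Consider a path in $\cF_N$ at $P\in\cF_N$, with $\sqrt{n_j}\,t_j\to h$. Under $Q_j$, the limit law of $\sqrt{n_j}\{\hat V_{n_j}-V(P)\}$ is normal with mean $hP(\rho_Ps)$ and variance $\sigma_P^2$. By differentiability, $\sqrt{n_j}\{V(Q_j)-V(P)\}\to hP(\rho_Ps)$. Subtracting proves regularity.

The forward direction of (b) follows from (a). For the converse, use the estimator of the first submodel, among the first $n$, whose test accepts. Report zero if none accepts. Under $P$, the first submodel that contains $P$ is chosen with probability tending to one, since only finitely many tests are involved. The combined estimator is therefore asymptotically linear at $P$. \qed

\section{Proof of Main Theorem~\ref{thm:two}}

The implication (i)$\Rightarrow$(ii) is immediate. We prove sufficiency first, then two analytic lemmas, and then necessity.

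\subsection{Sufficiency: Asymptotic Linearity of the Procedure}\label{app:suff}

Fix $P$, let $\psi=\psi(P)$, and let $k$ be the first index with $\psi\in F_k$. The earlier pieces are at positive distance from $\psi$, and $|\hat\psi-\psi|=O_P(n^{-1/2})$. Hence $\hat k=k$ with probability tending to one. For $M<\infty$ let
\[
R_n(x)=\sup_{|h|\le M}\big|\sqrt n\{m_k(x,\psi+h/\sqrt n)-m_k(x,\psi)\}-\nabla m_k(x,\psi)^\trans h\big|.
\]
These functions are measurable and uniformly bounded, and they tend to zero for every $x$. By dominated convergence, $\E(\Pn R_n)\to0$. Since $M$ is arbitrary and $m_k(\cdot,\psi)=m(\cdot,\psi)$,
\[
\sqrt n\{\tilde V_n-V(P)\}=\Gn m(\cdot,\psi)+\{\Pn\nabla m_k(\cdot,\psi)\}^\trans\sqrt n(\hat\psi-\psi)+o_P(1).
\]
The law of large numbers and Assumption~\ref{ass}(a) give \eqref{eq:if}.

\subsection{Extension and Exhaustion Lemmas}

We call $g(a)$ a derivative of $v:F\to\R$ at $a$ \emph{along $F$} if $v(b)-v(a)-g(a)^\trans(b-a)=o(|b-a|)$ as $b\to a$ in $F$.

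\begin{lemma}[Extension]\label{lem:ext}
Let $F\subset\R^d$ be nonempty and compact. Let $v:F\to\R$ be $C$-Lipschitz, with derivative $g(a)$ along $F$ at every $a\in F$. Suppose that $g_n\to g$ pointwise on $F$, where $|g_n|\le C$ and $g_n$ is $C\sqrt n$-Lipschitz. Put $n_i=\lceil1/r_i\rceil$, and define $\bar v=v$ on $F$ and
\begin{equation}\label{eq:whitney}
\bar v(y)=\sum_i\chi_i(y)A_i(y),\qquad A_i(y)=v(a_i)+g_{n_i}(a_i)^\trans(y-a_i),\qquad y\notin F.
\end{equation}
Then $\bar v$ is differentiable on $\R^d$, $\nabla\bar v=g$ on $F$, and $|\nabla\bar v|\le c'C$ for a constant $c'=c'(d)$.
\end{lemma}

\begin{proof}
The function is smooth off $F$. Fix $a\in F$ and let $y\to a$ with $y\notin F$. If $\chi_i(y)\ne0$, then $r_i$, $|y-a_i|$ and $|a_i-a|$ are all $O(|y-a|)$. Write
\begin{align*}
A_i(y)-v(a)-g(a)^\trans(y-a)={}&\{v(a_i)-v(a)-g(a)^\trans(a_i-a)\}\\
&+\{g_{n_i}(a_i)-g_{n_i}(a)\}^\trans(y-a_i)+\{g_{n_i}(a)-g(a)\}^\trans(y-a_i).
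\end{align*}
The first term is $o(|y-a|)$ by differentiability along $F$. The second is at most $cC\sqrt{n_i}\,r_i|a_i-a|$ in absolute value, and $\sqrt{n_i}\,r_i\to0$. The third is $o(|y-a|)$ because $n_i\to\infty$. These bounds are uniform over the indices with $\chi_i(y)\neq0$. Together with differentiability along $F$, they show that $\bar v$ is differentiable at $a$ with gradient $g(a)$.

For $y\notin F$, let $b$ be a nearest point of $F$. Since $\sum_i\nabla\chi_i(y)=0$,
\[
\nabla\bar v(y)=\sum_i\chi_i(y)g_{n_i}(a_i)+\sum_i\nabla\chi_i(y)\{A_i(y)-v(b)\}.
\]
On the support of $\chi_i$ we have $|A_i(y)-v(b)|\le3cCr_i$. This gives $|\nabla\bar v(y)|\le(1+3c^3)C$.
\end{proof}

\begin{lemma}[Exhaustion]\label{lem:exh}
Let $\mathcal K$ be a family of compact subsets of $\Theta$. Suppose that for every nonempty compact $F\subset\Theta$ there is a closed ball $B$ of positive radius, centered in $F$, with $F\cap B\in\mathcal K$. Then countably many members of $\mathcal K$ cover $\Theta$.
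\end{lemma}

\begin{proof}
Let $U$ be the union of all open subsets of $\Theta$ that have such a cover. By the Lindel\"of property, $U$ has one too. Suppose that $U\ne\Theta$. Take an open ball $O$ that meets $\Theta\setminus U$ and has its closure in $\Theta$. Let $F$ be the closure of $O\setminus U$, and let $B$ be given by the hypothesis. The open set $O\cap\mathrm{int}\,B$ contains a point of $O\setminus U$. It is also contained in $U\cup(F\cap B)$, so it has a countable cover and lies in $U$. This is a contradiction.
\end{proof}

\subsection{Necessity: Building the Pieces from the Estimator}\label{app:nec}

Let $\hat V_n$ be as in (ii), and apply Lemma~\ref{lem:strata} to the submodel $\{P_{\nu,\psi}\}$. Fix a nonempty compact $F\subset\Theta$. By Lemma~\ref{lem:exh}, it suffices to find a closed ball $B$ centered in $F$ such that $E=F\cap B$ is a piece.

\paragraph{Step 1: A uniform rate near one law.} Let $\cD$ be the set of discrete laws on $\cX$, which is complete in total variation. Write $\nu[\lambda]=(1-\eta)\nu_0+\eta\lambda$. The map $(\lambda,\psi)\mapsto P_{\nu[\lambda],\psi}$ is continuous, so the preimages of the sets $\cF_N$ form a closed cover of $\cD\times F$. By Baire's theorem there are $N$, $\lambda_*\in\cD$, $\epsilon\in(0,1)$ and a closed ball $B$ centered in $F$ such that
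\[
P_{\nu[\lambda],\psi}\in\cF_N\qquad\text{whenever }\TV(\lambda,\lambda_*)\le\epsilon\text{ and }\psi\in E=F\cap B.
\]
Call these covariate laws \emph{admissible}. They include $\nu_*=\nu[\lambda_*]$ and $\nu_x=\nu[(1-\epsilon)\lambda_*+\epsilon\delta_x]$ for every $x\in\cX$.

Shrink $B$ so that a strictly larger concentric closed ball $B'$ lies in $\Theta$. Let $\Lambda^2$ bound the operator norm of the Fisher information on $B'$. By the mean value inequality, $d_H(P_{\nu,\psi},P_{\nu,\psi'})\le\Lambda|\psi-\psi'|$ on $B'$. Shrink $B$ again so that $\Lambda\,\mathrm{diam}(B)\le1/(4\sqrt N)$.

\paragraph{Step 2: Derivatives along $E$.} For admissible $\nu$, let $v_\nu(\psi)=\int m(x,\psi)\nu(dx)$, and let $g_\nu(\psi)$ be the slope of $\hat V_n$ at $P_{\nu,\psi}$. By Lemma~\ref{lem:rigid}, $v_\nu$ is $12N\Lambda$-Lipschitz on $E$, and $|g_\nu|\le N\Lambda$ there.

Let $\psi_j\to\psi$ in $E$, with $t_j=|\psi_j-\psi|>0$. Every subsequence has a further subsequence along which $(\psi_j-\psi)/t_j$ converges to some $u$. Along it, $(P_{\nu,\psi_j},t_j)$ is a path in $\cF_N$ with score $u^\trans\dot\ell$. By Lemma~\ref{lem:rigid}(b), $\{v_\nu(\psi_j)-v_\nu(\psi)\}/t_j\to g_\nu(\psi)^\trans u$. Thus $g_\nu(\psi)$ is a derivative of $v_\nu$ along $E$ at every $\psi\in E$.

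\paragraph{Step 3: Lipschitz approximations to the slope.} Put $\omega=1/\{N(1+\Lambda)\}$, and let $e_1,\dots,e_d$ be the coordinate vectors. For $n$ so large that every $B+e_l/\sqrt n$ lies in $B'$, define
\[
c_{\nu,n,l}(\psi)=\E\exp\{\mathrm i\,\omega\sqrt n(\hat V_n'-\hat V_n)\},\qquad\psi\in E.
\]
Here $\hat V_n$ and $\hat V_n'$ are computed from independent samples from $P_{\nu,\psi}$ and $P_{\nu,\psi+e_l/\sqrt n}$. The bound on total variation shows that $c_{\nu,n,l}$ is $4\Lambda\sqrt n$-Lipschitz. By Le Cam's lemmas,
\[
c_{\nu,n,l}(\psi)\to\exp\{\mathrm i\,\omega g_{\nu,l}(\psi)-\omega^2\sigma^2\},
\]
where $\sigma\le N$ is the limiting standard deviation at $P_{\nu,\psi}$. The limit lies in the set $\{z\in\mathbb C:e^{-1}\le|z|\le1,\ |\arg z|\le1\}$.

Fix a bounded Lipschitz function $\alpha:\mathbb C\to\R$ that equals $\arg z$ on this set. Let $g_{\nu,n}$ have coordinates $\alpha(c_{\nu,n,l})/\omega$, and put $g_{\nu,n}=0$ for the finitely many remaining $n$. Then $g_{\nu,n}\to g_\nu$ pointwise on $E$. All hypotheses of Lemma~\ref{lem:ext} now hold, with one constant $C$ for all admissible $\nu$.

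\paragraph{Step 4: Recovering $m$.} Lemma~\ref{lem:ext} gives differentiable extensions $\bar v_\nu$ with a common bound on their gradients. The quantities $v_{\nu_x}(\psi)$ and $c_{\nu_x,n,l}(\psi)$ are measurable in $x$. By \eqref{eq:whitney}, so is $\bar v_{\nu_x}(y)$, and continuity in $y$ makes it jointly measurable. It is also bounded in $x$ for each $y$. Define
\[
\bar m(x,y)=\bar v_{\nu_*}(y)+\frac1{\eta\epsilon}\Big\{\bar v_{\nu_x}(y)-\int\bar v_{\nu_{x'}}(y)\,\nu_*(dx')\Big\}.
\]
By dominated convergence, $\bar m$ is differentiable in $y$ with a bounded gradient. For $\psi\in E$, the quantity $v_{\nu_x}(\psi)$ equals $\eta\epsilon\,m(x,\psi)$ plus a term that does not depend on $x$. The expression in braces is therefore $\eta\epsilon\{m(x,\psi)-v_{\nu_*}(\psi)\}$, and $\bar m=m$ on $\cX\times E$. So $E$ is a piece. \qed

\begin{remark}\label{rem:slope}
When $\cX$ is a point, $\bar m=\bar v_{\nu_*}$. The pieces can then be chosen so that $\nabla f_k$ equals the slope of the given estimator at every point of $F_k$.
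\end{remark}

\section{Omitted Proofs from Section~\ref{sec:main}}

\subsection{Proof of Corollary~\ref{cor:main}}

\emph{Smoothing.} Under (a), Taylor's theorem shows that $f^{(n)}(\hat\psi)$ is asymptotically linear at every law. So $f$ is piecewise differentiable by Theorem~\ref{thm:two}.

Conversely, write $\tilde V_n=t_n(\hat\psi)$, where $t_n$ is Borel and locally bounded. Fix $\psi$, and let $k$ be the first index with $\psi\in F_k$. For each $M$ and all large $n$, we have $t_n=f_k$ within distance $M/\sqrt n$ of $\psi$. Hence
\[
\sqrt n\{t_n(\psi+h/\sqrt n)-f(\psi)\}\to\nabla f_k(\psi)^\trans h\qquad\text{locally uniformly in }h.
\]
Let $b$ be a smooth, symmetric, compactly supported probability density, and put $f^{(n)}(y)=\int t_n(y+u/\sqrt n)b(u)\,du$. After convolution with $b$, the last display holds locally uniformly together with all derivatives in $h$, and its limit is unchanged. The derivatives of orders zero, one and two give (a).

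\emph{Bootstrap.} If $f$ is piecewise differentiable, then $\tilde V_n-f(\psi)=g^\trans(\hat\psi-\psi)+o_P(n^{-1/2})$ for some vector $g$. By contiguity this also holds under $P_{\psi+h_n/\sqrt n}$ for every bounded sequence $h_n$. Thus $\tilde V_n^*-\tilde V_n=g^\trans(\hat\psi^*-\hat\psi)+o_P(n^{-1/2})$, and regularity of $\hat\psi$ gives (b).

Conversely, let $\hat V_n$ be jointly bootstrap consistent at $\psi$. We show that it is asymptotically linear at $P_\psi$, after which Theorem~\ref{thm:two} applies. Put $U_n=\sqrt n\{\hat V_n-f(\psi)\}$ and $G_n=\sqrt n(\hat\psi-\psi)$. Pass to a subsequence along which $(U_n,G_n,\Gn\dot\ell)\Rightarrow(U,G,\Delta)$. Regularity of $\hat\psi$ makes $\mathrm{Cov}(G,\Delta)$ the identity matrix, so $G$ has a nonsingular covariance $\Sigma$.

By Le Cam's lemmas, whenever $h_n\to h$, the law of $U_n$ under $P_{\psi+h_n/\sqrt n}$ converges to
\[
\mathcal L_h(A)=\E\big[1\{U\in A\}\exp\{h^\trans\Delta-h^\trans I(\psi)h/2\}\big].
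\]
The extended continuous mapping theorem shows that the bootstrap law of $\sqrt n(\hat V_n^*-\hat V_n)$ converges in distribution to $\mathcal L_G$ shifted by $-U$. By hypothesis its limit is $\mathcal L_0$. So almost surely $\mathcal L_G$ is $\mathcal L_0$ shifted by $U$.

The map $h\mapsto\mathcal L_h$ is continuous. The shifts of $\mathcal L_0$ form a weakly closed set, on which the amount of the shift is continuous. As $G$ has full support, every $\mathcal L_h$ is therefore $\mathcal L_0$ shifted by some $t(h)$. Here $t$ is continuous, $t(0)=0$, and $U=t(G)$ almost surely.

Under the tilted measure that defines $\mathcal L_h$, the vector $G$ is normal with mean $h$ and covariance $\Sigma$. Choose $u\ne0$ with $\gamma=\E e^{\mathrm iuU}\ne0$. Then
\[
\Phi(h):=\E e^{\mathrm iu\,t(h+G)}=\gamma\,e^{\mathrm iu\,t(h)},\qquad h\in\R^d.
\]
As a Gaussian convolution of a function bounded by one, $\Phi$ extends to an entire function with $|\Phi(z)|\le\exp(C|z|^2)$. The identity $\Phi(z)\overline{\Phi(\bar z)}=|\gamma|^2$ holds on $\R^d$, and hence on $\mathbb C^d$. So $\Phi$ has no zeros, and $\Phi=e^q$ with $q$ entire and $\mathrm{Re}\,q(z)\le C|z|^2$. The Borel--Carath\'eodory inequality, applied on complex lines through the origin, shows that $q$ is a polynomial of degree at most two. By continuity the same is true of $t$.

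Write $t(h)=g^\trans h+h^\trans Ah$ with $A$ symmetric. The variable $t(h+G)-t(h)$ has law $\mathcal L_0$ for every $h$, and its variance is
\[
(g+2Ah)^\trans\Sigma(g+2Ah)+\mathrm{Var}(G^\trans AG).
\]
This forces $A=0$, so $U=g^\trans G$. The whole sequence $(U_n,G_n)$ converges in law to $(U,G)$. Hence $U_n-g^\trans G_n\to0$ in probability. \qed

\subsection{Proof of Corollary~\ref{cor:eff}}

(a) A Gaussian estimator with slope $g$ has asymptotic variance at least $g^\trans I(\psi)^{-1}g$, by the Cauchy--Schwarz inequality. With the pieces of Remark~\ref{rem:slope}, formula \eqref{eq:if} shows that $\tilde V_n$ has exactly this variance.

(b) Let $J(\psi)$ be the matrix whose rows are the slopes of the coordinates. Then $\Sigma\succeq JI^{-1}J^\trans$, so $\Sigma-I^{-1}$ is nonnegative on the left kernel of $J-\mathrm{Id}$. At a point of the set in question, $J-\mathrm{Id}$ therefore has rank at least $r$.

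Apply Remark~\ref{rem:slope} to each coordinate and intersect the pieces. This gives a countable cover by sets $F_k$ such that $\{J(\psi)-\mathrm{Id}\}(\psi'-\psi)=o(|\psi'-\psi|)$ as $\psi'\to\psi$ in $F_k$, for each $\psi\in F_k$. Let $S$ index $r$ linearly independent columns of $J(\psi)-\mathrm{Id}$. Then for some integer $p$,
\[
|\psi'_S-\psi_S|\le p\,|\psi'_{S^c}-\psi_{S^c}|\qquad\text{for all }\psi'\in F_k\text{ with }|\psi'-\psi|\le1/p.
\]
Points that share $(k,S,p)$ and lie in one cube of diameter $1/p$ belong to a Lipschitz graph over the $d-r$ coordinates in $S^c$. Countably many such choices suffice. \qed

\subsection{Proof of Corollary~\ref{cor:dense}}

Let $\mathcal E_N$ be the set of $Q\in\cP$ that satisfy \eqref{eq:rate}. Suppose that $Q_j\in\mathcal E_N$ and $Q_j\to Q$. By continuity of $V$, for every $\delta>0$ and $n\ge N$ we have $Q^n\{\sqrt n|\hat V_n-V(Q)|\le N+\delta\}\ge3/4$. Letting $\delta\downarrow0$ shows that $\mathcal E_N$ is closed.

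If $\mathcal E_N$ had an interior point, its interior would contain some $P\in D$. Every path at $P$ in $\cP$ eventually lies in that interior. Lemma~\ref{lem:rigid}(b) would then make $V$ differentiable at $P$, a contradiction. So each $\mathcal E_N$ is nowhere dense. Every law at which the scaled error is tight lies in some $\mathcal E_N$. \qed

\section{Omitted Proofs from Section~\ref{sec:dtr}}

\subsection{Proof of Theorem~\ref{thm:dtr}}

For $0\le t\le L$, define the adjusted outcomes of $g$-estimation \cite{robins},
\[
Y_t=Y+\sum_{s>t}\{m^{(s)}(X_s,\psi_s)-\psi_s^\trans\phi_s(T_s,X_s)\}.
\]
The summand equals $\max_\tau Q_s(H_s,\tau)-Q_s(H_s,T_s)$. Backward induction gives $\E(Y_t\mid H_t,T_t)=Q_t(H_t,T_t)$ for $t\geq 1$. Since $\E(\tilde\phi_t\mid H_t)=0$, it follows that
\[
\psi_t=\E(\tilde\phi_t\tilde\phi_t^\trans)^{-1}\E(\tilde\phi_tY_t),\qquad V^*=\E(Y_0).
\]
Each right side is a smooth function of three kinds of terms: ordinary means, later parameters $\psi_s$, and averages $\E\{b(Z)m^{(s)}(X_s,\psi_s)\}$ with $b$ bounded and known.

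Suppose that every $m^{(s)}$ is piecewise differentiable. Then so is $b(z)m^{(s)}(x_s,\psi)$, with the whole trajectory $z$ as covariate. Starting from $t=L$, Theorem~\ref{thm:two} and the delta method give everywhere asymptotically linear estimators of $\psi_L,\dots,\psi_1$ and $V^*$ in turn.

Conversely, fix $t$. For each $s$, choose a finitely supported law $\nu_{0,s}$ on whose support the features $\phi_s$ span $\R^{d_s}$. Draw each state independently of the past. Use the law $\nu_{0,s}$ for $s\ne t$, and the law $\nu=(\nu_{0,t}+\lambda)/2$ with $\lambda$ discrete for $s=t$. Let $Y$ be $\psi^\trans\phi_t(T_t,X_t)$ plus independent standard normal noise.

These laws belong to the model, with $\psi_t=\psi$ and $\psi_s=0$ for $s\ne t$. The matrices $\E(\tilde\phi_s\tilde\phi_s^\trans)$ are nonsingular because all treatments have positive probability and $\phi_s(0,\cdot)=0$. The laws satisfy Assumption~\ref{ass}(b) with $X=X_t$ and $\eta=1/2$, and on them $V^*=\int m^{(t)}(x,\psi)\nu(dx)$. If an estimator of $V^*$ is Gaussian at each of them, then $m^{(t)}$ is piecewise differentiable by Theorem~\ref{thm:two}. \qed

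\subsection{Proof of Theorem~\ref{thm:example}}

The sample mean $\hat\psi=\Pn\{X+32T_1T_2(Y-1/2)\}$ is unbiased for $\psi$ and has slope one. Assumption~\ref{ass} holds with $\eta=1$. Up to an affine change of the target, we may take $m(x,\psi)=(\psi-x)_+$.

Fix a $C^1$ function $\kappa$ with $\kappa(u)=0$ for $u\le0$ and $\kappa(u)=u$ for $u\ge1$. For $\delta>0$, consider
\begin{equation}\label{eq:round}
\delta\,\kappa\Big(\frac{\psi-x}{\delta}\Big)\qquad\text{and}\qquad\psi-x+\delta\,\kappa\Big(\frac{x-\psi}\delta\Big).
\end{equation}
The first function equals $(\psi-x)_+$ outside $(x,x+\delta)$, and the second equals it outside $(x-\delta,x)$. Their derivatives in $\psi$ are bounded uniformly in $x$ and $\delta$.

(a) Suppose that such a set $A$ exists and that $m$ is piecewise differentiable. By Baire's theorem, some piece contains a nonempty relatively open part of the closure of $A$. Take $x\in A$ in that part. Along the piece, $m(x,\cdot)$ has left derivative $0$ and right derivative $1$ at $x$. This is a contradiction.

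Now suppose that no such $A$ exists, and let $F\subset\Theta$ be nonempty and compact. Consider the points of $\cX$ that are two-sided limits of $F$. They are not dense in $F$, since otherwise they would form such a set $A$. So for some closed interval $B$ centered in $F$, no $x\in\cX$ is a two-sided limit of $E=F\cap B$.

For $x\in\cX$, let $\delta=\min\{1,\dist(x,E\cap(x,\infty))\}$. If $\delta>0$, use the first function in \eqref{eq:round}. Otherwise use the second, with $\delta=\min\{1,\dist(x,E\cap(-\infty,x))\}$, which is then positive. This choice is Borel in $x$ and shows that $E$ is a piece. Lemma~\ref{lem:exh} and Theorem~\ref{thm:two} finish the proof.

(b) Suppose that a nonempty $A\subset\cX$ has no isolated point, and that $\hat V_n$ is asymptotically linear everywhere. Apply Steps 1 and 2 of Appendix~\ref{app:nec} with $F$ the closure of $A$. Take $x\in A$ in the interior of $B$. The law $\nu_x$ has an atom at $x$, and $x$ is a limit of $E$ from at least one side. By Step 2, the slope at $P_{\nu_x,x}$ equals $\nu_x(X<x)$ or $\nu_x(X\le x)$. So ties are not split evenly.

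Conversely, suppose that every nonempty subset of $\cX$ has an isolated point. Let $F\subset\Theta$ be nonempty and compact. If $F$ has no isolated point, then $\cX\cap F$ is not dense in $F$. In all cases we can therefore choose $B$ so that $E=F\cap B$ is a single point or is disjoint from $\cX$.

If $E=\{a\}$, extend $m(x,\cdot)$ from $a$ by the affine function with derivative $1\{x<a\}+1\{x=a\}/2$. If $E$ is disjoint from $\cX$, use the first function in \eqref{eq:round} with $\delta=\dist(x,E)$. In both cases the derivative at $\psi\in E$ is $1\{x<\psi\}+1\{x=\psi\}/2$. By Lemma~\ref{lem:exh}, countably many such pieces cover $\Theta$. Functions of $X$ are orthogonal to the score for $\psi$, so \eqref{eq:if} shows that $\tilde V_n$ splits ties evenly.

(c) Consider the submodel with $\nu$ discrete and $\psi\in[0,1]$. It is complete in total variation and homeomorphic to $\cD\times[0,1]$, and $V^*$ is continuous on it. Let $D$ consist of the laws for which $\psi\in(0,1)$ and $\nu$ has a finite support that contains $\psi$ and at least one other point. This set is dense. At each of its laws the left and right derivatives of $V^*$ in $\psi$ differ, so $V^*$ is not differentiable there. By Corollary~\ref{cor:dense}, the scaled error is tight only on a meagre set.

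The laws with $\nu(X=\psi)>0$ also form a meagre set, because each set $\{\nu(X=\psi)\ge1/j\}$ is closed and has empty interior. By Baire's theorem, some law lies outside both meagre sets. At that law, $m(x,\cdot)$ is Lipschitz and is differentiable at $\psi$ for $\nu$-almost every $x$. The argument of Appendix~\ref{app:suff} then shows that $1/2+\Pn(\hat\psi-X)_+/8$ is asymptotically linear. \qed

\end{document}
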